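# When a Few Chores Make Trading Hard: Linear Exchange Equilibria with a Constant Number of Chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange markets with linear utilities in which agents own shares of arbitrarily many goods and of $d$ chores. Exact equilibria are known to be computable in polynomial time if there are no chores, and also if $d$ is constant, the chores dominate, and all shares are equal. We show that the common generalization has a sharp threshold at three chores. Throughout, all shares are positive and every agent likes some good.

With three chores the problem is PPAD-complete, even if the chores dominate and the shares are arbitrarily close to equal. With one or two chores it lies in CLS. In that case we also give a polynomial-time algorithm, provided that the shares of the goods are at least inverse polynomial. Removing this proviso would yield a polynomial-time algorithm for ARRIVAL, which we reduce to markets with a single chore.

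## 1 Introduction

A competitive equilibrium is a standard way to divide a *mixed manna*, that is, a collection of goods and chores [1]. Most algorithms for this task give every agent a fixed budget. In many applications, however, the agents start with claims to particular items. Business partners hold different stakes in different assets, and they are responsible for different duties. This situation is captured by an *exchange market*, where the income of an agent is the value of her shares at the current prices. With chores, some incomes may be positive and others negative.

Two neighboring cases are tractable. Linear exchange markets with only goods can be solved in polynomial time [16], and even in strongly polynomial time [13]. For fixed budgets, Garg, Hoefer, McGlaughlin and Schmalhofer [11] gave a polynomial-time algorithm for *negative* instances, in which the chores dominate. It allows any number of agents and goods, as long as the number of chores is constant and their disutilities are linear. In such an instance every agent works, so the few chore prices determine all other prices.

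These results suggest that the difficulty of a linear market is governed by its number of chores. We therefore ask: *How many chores can be added to a linear exchange market before it becomes intractable?*

### 1.1 Contribution and Outline

We consider *regular* markets, in which all shares are positive and every agent likes some good. The model is defined in Sect. 2. Let $w_{ij}$ be the share of agent $i$ in item $j$, and let
$$\delta=\sum_i\ \min_{\text{goods } j} w_{ij}.$$
This is the fraction of the goods that is owned in common proportions. For example, $\delta$ is at least inverse polynomial as soon as one agent owns an inverse-polynomial share of every good. The table shows the complexity of computing an exact equilibrium in a regular market.

| Chores | Equal shares, negative instance | $\delta\ge 1/\mathrm{poly}$ | Arbitrary positive shares |
|---|---|---|---|
| $d=1,2$ | polynomial [11] | **polynomial** | **in CLS, ARRIVAL-hard** |
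| fixed $d\ge3$ | polynomial [11] | **PPAD-complete** | **PPAD-complete** |

In Sect. 3 we treat one or two chores. We compute an exact equilibrium in time polynomial in the input size and $1/\delta$. For arbitrary $\delta$ we show membership in CLS, which rules out PPAD-hardness unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

In Sect. 4 we prove PPAD-completeness for three chores. The hard instances are negative, and every share is within a factor $1\pm\varepsilon$ of $1/n$, for any fixed $\varepsilon>0$. If the shares are replaced by exactly $1/n$, the algorithm of [11] solves these instances in polynomial time. Thus that tractability result does not survive an arbitrarily small departure from equal ownership.

In Sect. 5 we explain the dependence on $\delta$. We reduce ARRIVAL [7] to regular markets with a single chore. ARRIVAL lies in $\mathrm{NP}\cap\mathrm{coNP}$, but the best algorithm we know of takes time $2^{O(\sqrt{\nu}\log \nu)}$ on $\nu$ vertices [14]. Extending the polynomial-time results [13,16] by just one chore would put it in P.

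### 1.2 Further Related Work

Competitive division of a mixed manna was introduced in [1]. Polynomial-time algorithms for a constant number of agents or items appear in [2,11,12]. Chaudhury et al. [4] prove existence of rational equilibria and membership in PPAD for exchange markets with mixed manna, under a connectivity condition that regular markets satisfy.

The closest hardness result is PPAD-hardness for linear exchange markets with chores [5]. For fixed budgets, linear chores were recently shown to be CLS-complete [18,19]. All these reductions use an unbounded number of chores. The result of [5] also covers inverse-polynomial approximation, whereas ours concern exact equilibria.

Several of our tools come from earlier work. Approaching an exchange equilibrium through a sequence of Fisher markets goes back to Jain, Mahdian and Saberi [17]. Our PPAD-hardness proof starts from Mehta's two-dimensional fixed-point problem [20]. ARRIVAL was related to monotone fixed points in [14] and to $\ell_1$-contractions by Haslebacher [15], and we find the same structure in markets with one chore. Our switch is built from the counting network of Disser and Skutella [6], a descendant of Zadeh's networks [21]. Kroer, Mehta and Nan [18] use this network in chores markets to approximate quadratic functions.

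## 2 Preliminaries

### 2.1 Exchange Markets with Mixed Manna

There is a set $N$ of $n$ agents, a set $M^+$ of $m$ goods, and a set $M^-$ of $d$ chores. All items are divisible and have unit supply. Agent $i$ has utility $u_{ij}$ per unit of good $j$ and finite disutility $D_{ik}>0$ per unit of chore $k$. She *likes* good $j$ if $u_{ij}>0$. Every good is liked by someone, but other agents may value it negatively.

Agent $i$ owns a share $w_{ij}\ge0$ of each item $j$, and $\sum_i w_{ij}=1$. The data are rational, with total encoding length $L$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $\|\cdot\|$ is the $\ell_1$-norm.

**Instance Types.** A market is *regular* if all shares are positive and every agent likes some good. All our results are about regular markets. Following [1,11], such a market is *negative* if no allocation of all items gives every agent nonnegative utility. This property does not depend on the shares.

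### 2.2 Competitive Equilibrium

Good $j$ has price $p_j$, and chore $k$ has price $-q_k$. The *income* of agent $i$ is
$$e_i=\sum_{j\in M^+}w_{ij}p_j-\sum_{k\in M^-}w_{ik}q_k .$$

**Definition 1.** *A* competitive equilibrium (CE) *consists of prices and an allocation of all items such that every agent $i$ receives a utility-maximizing bundle among the nonnegative bundles of cost at most $e_i$.*

Equilibrium prices can be scaled by any positive factor. They satisfy $p>0$, since otherwise some demand is unbounded. They satisfy $q>0$, since otherwise some chore is not done. Every agent likes a good, so her bundle costs exactly $e_i$.

**Optimal Bundles.** Define
$$\lambda_i=\min\{p_j/u_{ij}: u_{ij}>0\},\qquad \ell_i=\max_k q_k/D_{ik}.$$
Thus $\lambda_i$ is the lowest price of a unit of utility, and $\ell_i$ is the highest wage for a unit of disutility. An agent *works* if she does a positive amount of some chore. By LP duality, a bundle of cost $e_i$ is optimal if and only if:

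- (O1) $\ell_i\le\lambda_i$;
- (O2) it contains only goods that attain $\lambda_i$ and chores that attain $\ell_i$;
- (O3) if it contains both a good and a chore, then $\ell_i=\lambda_i$.

### 2.3 Rounding

Let $D_{\min}$ and $D_{\max}$ be the extreme disutilities, and put $\rho=D_{\min}/(2D_{\min}+2D_{\max})$. Let $f_{ij}$ be the money that $i$ spends on good $j$, and $g_{ik}$ the money she earns on chore $k$. Write $F_i=\sum_jf_{ij}$ and $G_i=\sum_kg_{ik}$. Consider the following system in nonnegative variables $p,q,\lambda,\ell,f,g$:

$$\textstyle\sum_kq_k=1,\quad q_k\ge\rho,\quad \lambda_iu_{ij}\le p_j,\quad q_k\le \ell_iD_{ik},\quad \ell_i\le\lambda_i,\quad \sum_if_{ij}=p_j,\tag{1}$$
$$\textstyle\sum_ig_{ik}=q_k,\tag{2}$$
$$F_i-G_i=e_i,\tag{3}$$
$$\min(f_{ij},\,p_j-\lambda_iu_{ij})=\min(g_{ik},\,\ell_iD_{ik}-q_k)=\min(F_i,\,G_i,\,\lambda_i-\ell_i)=0.\tag{4}$$

Every solution has positive prices and gives a CE by (O1)–(O3). A *$\tau$-solution* is a nonnegative vector that violates each constraint in (1)–(3) by at most $\tau$, and in which each minimum in (4) is at most $\tau$.

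**Lemma 1.** *There is a number $\tau=2^{-\mathrm{poly}(L)}$, computable from $L$, such that any rational $\tau$-solution can be turned into a CE in polynomial time.*

*Proof.* In each minimum choose a term of value at most $\tau$, and require this term to be at most $0$. Together with (1)–(3), this gives a linear system of encoding length $\mathrm{poly}(L)$. Minimize the largest violation of its constraints by linear programming. The optimum is either $0$ or at least $2^{-\mathrm{poly}(L)}$, uniformly over the chosen terms. If $\tau$ is below this bound, the optimum is $0$, and an optimal solution satisfies (1)–(4). □

## 3 One or Two Chores

**Theorem 1.** *In a regular market with one or two chores, an exact CE can be computed in time polynomial in $L$ and $1/\delta$. With no restriction on $\delta$, the problem is in CLS.*

We first fix the chore prices and the incomes. We then let the incomes depend on the prices of the goods. Finally, we search for the chore prices.

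### 3.1 Fixed Incomes

If good $j$ costs less than $\ell_iu_{ij}$, agent $i$ wants to work without bound in order to buy it. Hence the chore prices impose *reserve prices*
$$r_j(q)=\max_i\ell_iu_{ij}>0 .$$

Given budgets $b\in\mathbb R^n$ and reserve prices $r>0$, a solution of the *reserve market* consists of prices $p\ge r$ and spending $f\ge 0$ with two properties. Agent $i$ spends exactly $b_i^+$, all on goods that attain $\lambda_i$. Good $j$ receives at most $p_j$, and exactly $p_j$ if $p_j>r_j$.

**Lemma 2.** *The reserve market has a solution, computable in polynomial time for rational data. Its price vector $P(b,r)$ is unique. If $r\le r'$, $p=P(b,r)$ and $p'=P(b',r')$, then*
$$\sum_j(p_j-p'_j)^+\le\sum_i\big(b_i^+-(b'_i)^+\big)^+.\tag{5}$$

*Proof.* If $b\le0$, take $p=r$. Otherwise, form a linear exchange market with an additional good called money. Each agent with $b_i>0$ owns $b_i$ units of money, values money at $0$, and values good $j$ at $u_{ij}^+$. A seller owns all other goods, and values money at $1$ and good $j$ at $r_j$.

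This market is strongly connected, so an equilibrium exists [10] and can be computed in polynomial time [13,16]. All its prices are positive, and the seller buys all the money. Normalize the price of money to $1$. Optimality for the seller then gives $p\ge r$, and she keeps part of good $j$ only if $p_j=r_j$. This solves the reserve market.

For (5), take any two solutions and let $S=\{j:p_j>p'_j\}$. Goods in $S$ satisfy $p_j>r'_j\ge r_j$, so they are sold out at $p$. Let $A$ be the set of agents who spend on $S$ at $p$. Passing to $p'$ makes every good in $S$ strictly cheaper and no other good cheaper. Hence at $p'$ the agents in $A$ spend only on $S$. Therefore
$$\sum_{j\in S}p_j\le\sum_{i\in A}b_i^+\quad\text{and}\quad\sum_{j\in S}p'_j\ge\sum_{i\in A}(b'_i)^+ .$$
This proves (5), which also implies uniqueness. □

In particular, $P$ is monotone in both arguments, and $\|P(b,r)-P(b',r)\|\le\|b-b'\|$. Clearly $P(\alpha b,\alpha r)=\alpha P(b,r)$ for $\alpha>0$.

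### 3.2 Fixed Chore Prices

Fix $q$ with $\sum_kq_k=1$ and all $q_k\ge\rho$. Let $W$ be the matrix of shares of the goods, and let $c_i=\sum_kw_{ik}q_k$ be the *debt* of agent $i$. For a parameter $\eta\in(0,1/2]$ and $p\ge0$, define
$$\Phi_q(p)=P\big((1-\eta)Wp-c,\ r(q)\big).$$
The columns of $W$ sum to $1$. By Lemma 2, $\Phi_q$ is monotone and a $(1-\eta)$-contraction. Let $p^*(q)$ be its fixed point.

We will need an exponentially small $\eta$, so iterating $\Phi_q$ is too slow. Instead we separate the commonly owned part of the goods. Let $\omega_i=\min_{j\in M^+}w_{ij}$ and $W'=W-\omega\mathbf 1^{\mathsf T}$. Then $W'\ge0$, and its columns sum to $1-\delta$. Define
$$\Psi_\sigma(p)=P\big((1-\eta)(\sigma\omega+W'p)-c,\ r(q)\big),$$
so that $\Phi_q(p)=\Psi_{\|p\|}(p)$. Finally, put
$$R=\sum_j\max_iu_{ij}/D_{\min}\ \ge\ \|r(q)\|,\qquad B=\big\lceil 2(R+2)/\min_i\omega_i\big\rceil.$$

**Lemma 3.** *If $p\ge0$, $\|p\|\le B$ and $0\le\sigma\le B$, then $\|\Psi_\sigma(p)\|\le B-1$. In particular, $\|p^*(q)\|\le B-1$.*

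*Proof.* By monotonicity we may assume $\sigma=B$. Then every budget in the reserve market exceeds $R$.

Suppose that good $j$ is not sold out. Its price is $r_j=\ell_iu_{ij}$ for some $i$, and thus $\lambda_i=\ell_i$. Every good $j'$ that $i$ buys then has price $\ell_iu_{ij'}\le r_{j'}$. So she spends at most $R$, a contradiction.

Hence all goods are sold out, and the sum of the prices is the sum of the budgets. This is at most $\delta B+(1-\delta)\|p\|-1\le B-1$. It follows that $\Phi_q$ maps $\{p\ge0:\|p\|\le B\}$ into itself, which gives the last claim. □

In the problem TARSKI, we are given a Boolean circuit for a monotone map of a finite grid to itself, and we seek a fixed point. This problem is in $\mathrm{PPAD}\cap\mathrm{PLS}$ [8].

**Lemma 4.** *Let $\xi\in(0,1]$, and suppose that $q,\eta,\xi$ have encoding length $\mathrm{poly}(L)$. A vector $\tilde p\ge0$ with $\|\tilde p-p^*(q)\|\le\xi$ can be computed (a) in time polynomial in $L$ and $1/\delta$, and (b) in polynomial time with one call to TARSKI.*

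*Proof.* (a) Each $\Psi_\sigma$ is a $(1-\delta)$-contraction. Its fixed point $p(\sigma)$ satisfies
$$\|p(\sigma)-p(\sigma')\|\le\delta|\sigma-\sigma'|+(1-\delta)\|p(\sigma)-p(\sigma')\|,$$
so $p(\cdot)$ is $1$-Lipschitz. Hence $\psi(\sigma)=\|p(\sigma)\|-\sigma$ is $2$-Lipschitz. We have $\psi(0)>0$, and $\psi(B)<0$ by Lemma 3.

Let $\xi'=\eta\xi/4$. For $\sigma\in[0,B]$, we obtain $p(\sigma)$ within $\xi'$ by $O(\delta^{-1}\log(B/\xi'))$ iterations starting from $0$. To bound the encoding length, we round each iterate down to multiples of $\delta\xi'/(2m)$.

Bisect $[0,B]$ using these approximate values. The left endpoint always has $\psi\ge-\xi'$, and the right endpoint has $\psi\le\xi'$. Once the interval has length at most $\xi'$, its left endpoint $\sigma$ satisfies $|\psi(\sigma)|\le3\xi'$. Then $\|\Phi_q(p(\sigma))-p(\sigma)\|\le3\xi'$, so $\|p(\sigma)-p^*(q)\|\le3\xi'/\eta$. We return our approximation of $p(\sigma)$.

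(b) The coordinatewise truncation $\min(\Phi_q,B)$ is a monotone $(1-\eta)$-contraction with fixed point $p^*(q)$. Round it down to the grid $\{0,h,\dots,B\}^m$, where $1/h=\lceil m/(\eta\xi)\rceil$. The resulting map is monotone and computable in polynomial time. Each of its fixed points is within $mh/\eta\le\xi$ of $p^*(q)$. □

### 3.3 Finding the Chore Prices

*Proof of Theorem 1.* Take $\tau\le\rho$ as in Lemma 1 and set $\eta=\tau/(4B)$. The accuracy $\xi\le\tau/8$ is chosen below.

**Candidates.** Given $q$, compute $\tilde p$ by Lemma 4, and note that $\|\tilde p\|\le B$. Solve the reserve market with budgets $b=(1-\eta)W\tilde p-c$. Its prices $p=\Phi_q(\tilde p)$ are within $\xi$ of $p^*(q)$. Define $\lambda$ and $\ell$ as in Sect. 2.2.

Assign the unsold part of each good $j$ to an agent $i$ with $r_j=\ell_iu_{ij}$, and add its value to $f_{ij}$. Such an agent has $\lambda_i=\ell_i$. Let each agent $i$ earn $b_i^-$ plus the value of the parts assigned to her, on one chore that attains $\ell_i$. We call the result the *candidate* at $q$.

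The candidate satisfies (1) and (4) exactly, and $F_i-G_i=b_i$. The total violation of (3) is therefore at most
$$\|p-\tilde p\|+\eta\|\tilde p\|\le2\xi+\eta B\le\tau/2 .$$
Summing over the agents gives
$$\Big|\sum_iG_i-1\Big|\le\tau/2.\tag{6}$$
For one chore, the candidate at $q=1$ is thus a $\tau$-solution.

**Two Chores.** Let $q=(\theta,1-\theta)$ with $\theta\in[\rho,1-\rho]$. Call $\sum_ig_{i1}-\theta$ the *excess* of the candidate. At $\theta=\rho$ every agent strictly prefers chore 2, so the excess is negative. At $\theta=1-\rho$ every agent strictly prefers chore 1, so the excess is positive by (6). Bisection yields candidates at $q$ and $q'$ with $|\theta-\theta'|\le\zeta$, one with nonpositive and one with nonnegative excess. Here $\zeta$ is another accuracy parameter.

We show that their prices are close. Put $\alpha=1+\zeta/\rho$. Then $r(q)\le\alpha r(q')$, so
$$P(b,r(q))\le P(\alpha b,\alpha r(q'))=\alpha P(b,r(q'))$$
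by (5). The same holds with $q$ and $q'$ exchanged. The two debt vectors differ by at most $2\zeta$. With Lemma 3, we get $\|\Phi_q(x)-\Phi_{q'}(x)\|\le(B/\rho+2)\zeta$ at $x=p^*(q)$. Consequently,
$$\|p^*(q)-p^*(q')\|\le(B/\rho+2)\,\zeta/\eta .$$

The quantities $b_i$, $p_j-\lambda_iu_{ij}$, $\ell_iD_{ik}-q_k$ and $\lambda_i-\ell_i$ are $2^{\mathrm{poly}(L)}$-Lipschitz functions of $(\tilde p,p,q)$. Choose $\xi,\zeta=2^{-\mathrm{poly}(L)}$ so that each of them differs by at most $\tau$ between the two candidates.

Now take the convex combination of the candidates that has excess $0$. It satisfies (1) exactly and (3) within $\tau$. By (6), it satisfies (2) within $\tau$.

It remains to check (4). If $f_{ij}$ or $g_{ik}$ is positive in the combination, the corresponding slack is $0$ in one candidate, and hence at most $\tau$ in the combination. Similarly, the third minimum is at most $\tau$ if $\lambda_i=\ell_i$ in one candidate. Otherwise $(F_i,G_i)=(b_i^+,b_i^-)$ in both candidates. The two values of $b_i$ differ by at most $\tau$, so again $\min(F_i,G_i)\le\tau$ in the combination. We have a $\tau$-solution, and Lemma 1 gives a CE.

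**Complexity.** We apply Lemma 4 polynomially often. Part (a) gives the claimed running time. Part (b) gives a polynomial-time Turing reduction to TARSKI. Both PPAD and PLS are closed under such reductions [3], and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [9]. □

## 4 Three Chores

With three chores there are two relative chore prices. We show that small differences in the shares let the market for the goods evaluate an arbitrary piecewise-linear circuit on these prices.

**Theorem 2.** *Fix $d\ge3$ and a rational $\varepsilon\in(0,1)$. Computing an exact CE of a regular market with $d$ chores is PPAD-complete. This holds even if the market is negative and $|w_{ij}-1/n|\le\varepsilon/n$ for all agents and items.*

Membership follows from [4]. For hardness it suffices to treat $d=3$. Indeed, a chore can be cut into identical pieces with the same shares, and the pieces have equal prices in every CE.

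We reduce from the following PPAD-hard problem [20]. A map $\mathcal F:[0,1]^2\to[0,1]^2$ is given by a circuit with rational constants, addition, multiplication by rational constants, and maximum. The task is to find an exact fixed point.

### 4.1 The Construction

**A Homogeneous Circuit.** For $q\in\mathbb R^3_{>0}$ put $S=q_1+q_2+q_3$. For $k=1,2$, let $x_k(q)$ be $8q_k/S-2$ clipped to $[0,1]$. Define
$$h_k(q)=\frac S4+\frac S8\,\mathcal F_k(x(q))\quad(k=1,2),\qquad h_3=S-h_1-h_2 .$$
Then $h_k(q)\ge S/4$ for all three $k$. If $h(q)=q$, then $x(q)$ is a fixed point of $\mathcal F$.

We obtain a circuit for $h$ by computing $Sx(q)$ and multiplying the additive constants in the circuit for $\mathcal F$ by $S$. Since $\max(a,b)=a+(b-a)^+$, we can write it as
$$y_t=L_t(q,y_1,\dots,y_{t-1})^+\quad(t=1,\dots,K),\qquad h_k(q)-q_k=O_k(q,y).$$
Here $L_t$ and $O_k$ are linear forms without constant terms, and we choose $O_3=-O_1-O_2$. Let $\Lambda\ge1$ bound the sum of the absolute coefficients in each of these forms. Set
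$$n=2K+3,\qquad \kappa=\frac{\varepsilon}{2n},\qquad \alpha=\frac{\kappa}{4K\Lambda},\qquad \Gamma=\frac{8K}{\kappa}.$$

**Agents and Utilities.** All utilities for goods that are not listed below are $-1$.

- For $k=1,2,3$ there is a *worker* $k$ and a good $E_k$, which she values at $1-\kappa$. Her disutility is $1$ for chore $k$ and $3$ for the other chores.
- For each gate $t$ there are two *gate agents* $a_t,a'_t$ and two goods $A_t,A'_t$. Agent $a_t$ values $A_t$ at $1$. Agent $a'_t$ values both goods at $1$. Both agents have disutility $\Gamma$ for every chore.

The market is negative. To keep nonnegative utility, a worker can do at most $1-\kappa$ units of chores, and a gate agent at most $2/\Gamma$. The total is at most $3(1-\kappa)+\kappa/2<3$.

**Shares.** Let $T=(\sum_jp_j-S)/n$ be the income under equal shares. Define the following linear forms in the prices:
$$Y_t=\frac{p(A_t)-p(A'_t)}{2\alpha^t},\qquad s_t=\alpha^tL_t(q,Y_1,\dots,Y_{t-1}),\qquad o_k=\alpha^{K+1}O_k(q,Y).$$
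We specify the shares by prescribing the incomes as linear forms:
$$e_k=T-\kappa q_k+o_k,\qquad e_{a_t}=T+\frac{\kappa S}{2K}+s_t,\qquad e_{a'_t}=T+\frac{\kappa S}{2K}-s_t .$$
The form $o_1+o_2+o_3$ is identically zero. So the incomes sum to $nT$, which means that the shares of each item sum to $1$.

Every coefficient of $s_t$ and $o_k$ has absolute value at most $\alpha\Lambda\le\kappa$. Thus each share differs from $1/n$ by at most $2\kappa=\varepsilon/n$. In particular, the market is regular. It can be constructed in polynomial time.

### 4.2 The Equilibria

Fix any CE of this market.

**Lemma 5.** $T\ge0$.

*Proof.* Only worker $k$ likes $E_k$, so she buys all of it. By (O1), $p(E_k)\ge(1-\kappa)q_k$. Her earnings therefore satisfy
$$G_k=p(E_k)-e_k\ \ge\ q_k-T-o_k.\tag{7}$$
Together the workers earn at most $S$. Summing (7) gives $S\ge S-3T$. □

By (O2) and (O3), equality holds in (7) whenever worker $k$ does some of chore $k$.

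**Lemma 6.** *No gate agent works, and $Y_t=y_t$ for all $t$. Hence $o_k=\alpha^{K+1}(h_k(q)-q_k)$.*

*Proof.* We use induction on $t$, with the additional claim $0\le\alpha^tY_t\le S$. By the claim for the earlier gates,
$$|s_t|\le\alpha\Lambda S=\kappa S/(4K).$$
Put $I=T+\kappa S/(2K)$. By Lemma 5, the incomes $I\pm s_t$ are at least $\kappa S/(4K)$. Both agents of gate $t$ spend at least their incomes, and their wage is $\ell\le S/\Gamma=\kappa S/(8K)$.

These two agents buy only $A_t$ and $A'_t$, and nobody else buys these goods. Agent $a_t$ buys only $A_t$, so $p(A_t)\ge I+s_t>\ell$. Agent $a'_t$ must buy $A'_t$, so $p(A'_t)\le p(A_t)$. If this inequality is strict, she buys only $A'_t$, and then $p(A'_t)\ge I-s_t$. In either case $p(A'_t)>\ell$. By (O3), neither agent works.

It follows that $p(A_t)+p(A'_t)=2I$. If $p(A_t)>p(A'_t)$, the prices are $I+s_t$ and $I-s_t$, and $s_t>0$. Otherwise both prices equal $I$, and $p(A_t)\ge I+s_t$ gives $s_t\le0$. Thus
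$$p(A_t)-p(A'_t)=2s_t^+ .$$
So $\alpha^tY_t=s_t^+\le S$, and $Y_t=L_t(q,y_1,\dots,y_{t-1})^+=y_t$. □

*Proof of Theorem 2.* Let $k$ be a chore with minimum $q_k$. Every other worker strictly prefers her own chore, and no gate agent works. So worker $k$ does all of chore $k$. Equality in (7) gives $q_k\le G_k=q_k-T-o_k$, and hence $o_k\le-T\le0$. By Lemma 6,
$$q_k\ge h_k(q)\ge S/4 .$$

Therefore all three chore payments lie in $[S/4,S/2]$. Every worker now strictly prefers her own chore, so she does all of it and nothing else. Equality in (7) gives $T+o_k=0$ for $k=1,2,3$. Summing yields $T=0$. Hence all $o_k$ vanish, $h(q)=q$, and $x(q)$ is a fixed point of $\mathcal F$. □

The constructed markets have $\delta\ge1-\varepsilon$. Together with Theorem 1, this gives a dichotomy.

**Corollary 1.** *Fix $a\ge1$ and $d\ge1$. For regular markets with $d$ chores and $\delta\ge L^{-a}$, computing an exact CE takes polynomial time if $d\le2$ and is PPAD-complete if $d\ge3$.*

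## 5 A Single Chore with Arbitrary Shares

An instance of ARRIVAL has a set $V$ of $\nu$ vertices, an origin $o\in V$, and two further terminals *yes* and *no*. Each $v\in V$ has successors $s^0(v)$ and $s^1(v)$. A train starts at $o$. On successive visits to $v$ it moves to $s^0(v),s^1(v),s^0(v),\dots$. We may assume that every vertex has a path to a terminal, in which case the train reaches one [7,14]. The question is whether it reaches *yes*.

**Theorem 3.** *From an instance of ARRIVAL one can construct, in polynomial time, a regular market with one chore such that the answer can be read off the prices of any CE in polynomial time.*

Let $x_v$ be the number of visits to $v$, and put $x_v^0=\lceil x_v/2\rceil$ and $x_v^1=\lfloor x_v/2\rfloor$. Then
$$x_v=[v=o]+\sum_{(u,z):\,s^z(u)=v}x_u^z .\tag{8}$$
If $v'$ is a successor of $v$, then $x_v\le2x_{v'}+1$. A terminal is visited at most once, so $x_v<2^{\nu+1}$.

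In the market, each visit to $v$ corresponds to a unit of money passing through a switch. Debts remove the constant part of each payment, so that only this traffic is passed on.

### 5.1 A Switch

The counting network $Z_i$ of [6] has source $a_i$ and sink $a'_i$. The network $Z_0$ is a single arc of capacity $1$ and cost $0$. To obtain $Z_i$, add four arcs of capacity $2^{i-1}$ to $Z_{i-1}$. The arcs $(a_i,a_{i-1})$ and $(a'_{i-1},a'_i)$ have cost $0$. The *crossing* arcs $(a_i,a'_{i-1})$ and $(a_{i-1},a'_i)$ have cost $2^i-1$. The network is acyclic. We include the proof of its known property.

**Lemma 7 ([6]).** *For $0\le y\le2^i$, the minimum cost of a flow of value $y$ in $Z_i$ is $\chi(y)=\int_0^y2\lfloor s\rfloor\,ds$.*

*Proof.* The case $i=0$ is clear. Let $i\ge1$, and suppose that $y'$ units pass through $Z_{i-1}$. The two new free arcs then carry $y+y'$ in total, and the crossing arcs carry $y-y'$. So $y'\le\min(y,2^i-y)$, and a symmetric flow attains every such $y'\ge0$.

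By induction, the best cost for a given $y'$ is $\chi(y')+(2^i-1)(y-y')$, which decreases in $y'$. For $y\le2^{i-1}$ the optimum is therefore $\chi(y)$. For larger nonintegral $y$, the optimum has slope $2(2^i-1)-2\lfloor2^i-y\rfloor=2\lfloor y\rfloor$. □

The *switch* $H$ consists of two copies of $Z_\nu$ with a common source and with sinks $t^0,t^1$. In the second copy, we increase the cost of both arcs leaving the source by $1$.

Successive units sent to $t^0$ cost $0,2,4,\dots$, and successive units sent to $t^1$ cost $1,3,5,\dots$. Hence a cheapest flow of value $x_v$ sends $x_v^z$ units to $t^z$. Any integral flow with a different split costs at least $1$ more.

Let $U$ be the sum of the capacities in $H$ and $C$ the sum of the costs. Put
$$\gamma=1/(4C^2U),\qquad \Pi=4U^2/\gamma.$$

**Lemma 8.** *For each $v\in V$ there are a flow $\varphi$ in $H$ that sends $x_v^z$ units to $t^z$ for $z=0,1$, and node prices $\bar p_a\in[\Pi,3\Pi]$ with $\bar p_{t^z}=\Pi+x_v^z$, such that every arc $e=(a,a')$ satisfies*
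$$\begin{aligned}\varphi_e>0&\ \Rightarrow\ \bar p_a\ge(1+\gamma\,\mathrm{cost}(e))\,\bar p_{a'},\\ \varphi_e<\mathrm{cap}(e)&\ \Rightarrow\ \bar p_a\le(1+\gamma\,\mathrm{cost}(e))\,\bar p_{a'} .\end{aligned}\tag{9}$$

*Proof.* Among the flows of value $x_v$, choose an integral minimizer of
$$\sum_e\varphi_e\ln(1+\gamma\,\mathrm{cost}(e))+\sum_{z}y^z\ln(1+x_v^z/\Pi),$$
where $y^z$ is the inflow of $t^z$. After division by $\gamma$, this objective differs from the cost of the flow by at most
$$\gamma C^2U/2+U^2/(\gamma\Pi)=3/8 .$$
So the cost of $\varphi$ exceeds the minimum by less than $1$, and hence $y^z=x_v^z$.

LP duality gives node potentials $\ln\bar p_a$ that satisfy (9) and have the required values at the sinks. Raise every price below $\Pi$ to $\Pi$. This preserves the second implication in (9), because costs are nonnegative. It also preserves the first: both ends of an arc with positive flow lie on a flow path to a sink, so their prices were already at least $\Pi$.

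In logarithms, (9) is a system of difference constraints. Take its least solution subject to $\bar p_a\ge\Pi$ and $\bar p_{t^z}\ge\Pi+x_v^z$. It lies below the solution just found, so its sink prices are correct. Each of its log-prices is one of the lower bounds plus the length of a simple path. Thus $\bar p_a\le(\Pi+U)\exp(\gamma C)\le3\Pi$. □

### 5.2 The Construction

Take a copy $H_v$ of the switch for every $v\in V$. There is one good for each node of each copy, and one more good called *cash*. The agents are as follows, and all unlisted utilities for goods are $-1$.

- Each arc $e=(a,a')$ has an agent who values $a$ at $1+\gamma\,\mathrm{cost}(e)$ and $a'$ at $1$.
- Each node $a$ has a *keeper*, who values $a$ at $1$.
- The *bank*, agent $0$, values cash at a number $X$ defined below.

We first define shares $w^0$ that may be zero. Each good that is a node but not a sink belongs to its keeper. The sink $t^z$ of $H_u$ belongs to the keeper of the source of $H_{s^z(u)}$. If $s^z(u)$ is a terminal, this sink belongs to the bank.

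Every agent $i\ne0$ also gets a constant $\beta_i$. Write $\mathrm{cap}^+(a)$ for the total capacity leaving $a$, and $\deg^-(v)$ for the number of pairs $(u,z)$ with $s^z(u)=v$.

| Agent | $\beta_i$ |
|---|---|
| agent of arc $e$ | $\mathrm{cap}(e)$ |
| keeper of a sink | $\Pi$ |
| keeper of an inner node $a$ | $-\mathrm{cap}^+(a)$ |
| keeper of the source $a$ of $H_v$ | $-\mathrm{cap}^+(a)+[v=o]-\Pi\deg^-(v)$ |

Put $X=\sum_{i\ne0}\beta_i^+$ and $Q=\sum_{i\ne0}\beta_i^-+6\nu\Pi+1$. Agent $i\ne0$ owns the share $\beta_i^+/X$ of cash and the share $\beta_i^-/Q$ of the chore. The bank owns the rest of the chore. Every agent has disutility $Q$ for the chore.

The actual shares are
$$w_{ij}=(1-\mu)w^0_{ij}+\mu/n,\qquad \mu=\frac1{20(3\Pi m+X+Q)} .$$
The market is regular and can be constructed in polynomial time. We normalize the chore payment to $q=Q$. Then $\ell_i=1$ for every agent. The reserve price is $X$ for cash and at most $2$ for all other goods. We write $P(b)$ for $P(b,r(Q))$, and $c$ for the vector of debts.

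### 5.3 The Equilibria

Let $\bar p$ consist of the prices from Lemma 8 and the price $X$ for cash. Let $\bar b$ be the incomes at $\bar p$ under the shares $w^0$. These vectors are used only in the analysis.

**Lemma 9.** *We have $\bar p=P(\bar b)$, $\bar b_0\le-1$, and $\|\bar b-(W\bar p-c)\|\le1/10$.*

*Proof.* Under $w^0$, the bank owns at most $2\nu$ goods, each of price at most $3\Pi$, and has debt $6\nu\Pi+1$. So $\bar b_0\le-1$. In the reserve market she spends nothing, and cash remains unsold at its reserve price.

Let the agent of arc $e=(a,a')$ spend $\varphi_e$ on $a'$ and $\mathrm{cap}(e)-\varphi_e$ on $a$. This exhausts her income, and by (9) she buys only goods that attain her $\lambda$.

Let each keeper buy the rest of her good. This costs
$$\bar p_a-\mathrm{cap}^+(a)+\mathrm{outflow}(a)-\mathrm{inflow}(a).$$
For a sink, this is $\Pi$. For an inner node, it is $\bar p_a-\mathrm{cap}^+(a)$. For the source of $H_v$, it is $\bar p_a-\mathrm{cap}^+(a)+x_v$. These amounts are positive, and each equals the income of the keeper, where the last case uses (8). Thus $\bar p=P(\bar b)$.

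Finally, passing from $w^0$ to $w$ changes the incomes by at most $2\mu(\|\bar p\|+Q)\le1/10$ in total. □

*Proof of Theorem 3.* Let $p$ be the prices of the goods in any CE with $q=Q$, and let $b=Wp-c$. We first note that $p=P(b)$. By (O1), the prices are at least the reserve prices. An agent who does not work spends $b_i=b_i^+$. An agent who works spends at least $b_i^+$, and by (O2) and (O3) she buys only goods that are at their reserve prices. Scaling her spending down to $b_i^+$ gives a solution of the reserve market.

We now compare $p$ with $\bar p$. Put
$$\Delta=\sum_j(p_j-\bar p_j)^+,\qquad \Delta_0=\sum_jw_{0j}(p_j-\bar p_j)^+ ,$$
and let $\tau_i=|\bar b_i-(W\bar p-c)_i|$. For every agent,
$$b_i-\bar b_i\le\sum_jw_{ij}(p_j-\bar p_j)^++\tau_i .$$
For the bank, $\bar b_0\le-1$ gives $b_0^+\le(\Delta_0-1)^++\tau_0$. By (5) and Lemma 9,
$$\Delta\le(\Delta-\Delta_0)+(\Delta_0-1)^++1/10 .$$
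This says $\min(\Delta_0,1)\le1/10$, so $\Delta_0\le1/10$.

Define $\Delta'$ and $\Delta'_0$ in the same way with $p$ and $\bar p$ exchanged. Since $\bar b_0^+=0$, the bank contributes nothing to (5) in this direction. Hence $\Delta'\le\Delta'-\Delta'_0+1/10$, and $\Delta'_0\le1/10$.

Let $J$ be the set of sinks $t^z$ of copies $H_u$ with $s^z(u)=\textit{yes}$. The bank owns at least half of each good in $J$, so
$$\Big|\sum_{j\in J}(p_j-\bar p_j)\Big|\le1/5 .$$
The sum $\sum_{j\in J}(\bar p_j-\Pi)$ counts the arrivals at *yes*, and so it is $0$ or $1$. Thus the train reaches *yes* if and only if $\sum_{j\in J}(p_j-\Pi)>1/2$. □

*Remark:* Both reductions use exponentially small numbers of polynomial encoding length, and we claim no hardness for inverse-polynomial approximation. We also do not determine the exact complexity for one or two chores when $\delta$ is exponentially small. Theorems 1 and 3 place this problem between ARRIVAL and CLS.

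## References

1. Bogomolnaia, A., Moulin, H., Sandomirskiy, F., Yanovskaya, E.: Competitive division of a mixed manna. Econometrica **85**(6), 1847–1871 (2017)
2. Brânzei, S., Sandomirskiy, F.: Algorithms for competitive division of chores. Math. Oper. Res. **49**(1) (2024)
3. Buss, S.R., Johnson, A.S.: Propositional proofs and reductions between NP search problems. Ann. Pure Appl. Log. **163**(9) (2012)
4. Chaudhury, B.R., Garg, J., McGlaughlin, P., Mehta, R.: Competitive allocation of a mixed manna. In: SODA (2021). arXiv:2008.02753
5. Chaudhury, B.R., Garg, J., McGlaughlin, P., Mehta, R.: Competitive equilibrium with chores: combinatorial algorithm and hardness. In: EC (2022)
6. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Trans. Algorithms **15**(1) (2018)
7. Dohrau, J., Gärtner, B., Kohler, M., Matoušek, J., Welzl, E.: ARRIVAL: a zero-player graph game in NP ∩ coNP. In: A Journey Through Discrete Mathematics. Springer (2017)
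8. Etessami, K., Papadimitriou, C., Rubinstein, A., Yannakakis, M.: Tarski's theorem, supermodular games, and the complexity of equilibria. In: ITCS (2020)
9. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM **70**(1) (2023)
10. Gale, D.: The linear exchange model. J. Math. Econ. **3**(2) (1976)
11. Garg, J., Hoefer, M., McGlaughlin, P., Schmalhofer, M.: When dividing mixed manna is easier than dividing goods: competitive equilibria with a constant number of chores. In: SAGT (2021)
12. Garg, J., McGlaughlin, P.: Computing competitive equilibria with mixed manna. In: AAMAS, pp. 420–428 (2020)
13. Garg, J., Végh, L.A.: A strongly polynomial algorithm for linear exchange markets. In: STOC (2019)
14. Gärtner, B., Haslebacher, S., Hoang, H.P.: A subexponential algorithm for ARRIVAL. In: ICALP (2021)
15. Haslebacher, S.: ARRIVAL: recursive framework & $\ell_1$-contraction. In: ICALP (2025)
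16. Jain, K.: A polynomial time algorithm for computing an Arrow–Debreu market equilibrium for linear utilities. SIAM J. Comput. **37**(1) (2007)
17. Jain, K., Mahdian, M., Saberi, A.: Approximating market equilibria. In: APPROX (2003)
18. Kroer, C., Mehta, R., Nan, T.: The complexity of computing a competitive equilibrium in Fisher markets with chores (2026). arXiv:2611.11556
19. Liu, Q., Ma, S., Tao, Y., Yang, M., Zheng, W.: Competitive equilibrium for linear chores is CLS-complete (2026). arXiv:2611.06589
20. Mehta, R.: Constant rank bimatrix games are PPAD-hard. In: STOC (2014)
21. Zadeh, N.: A bad network problem for the simplex method and other minimum cost flow algorithms. Math. Program. **5** (1973)
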